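# Blind localization of spikes with arbitrary filter subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike is blurred by an unknown filter taken from a known subspace $V\subset L^2(\mathbb R^D)$ of dimension $I$. How well can a change of filter imitate a change of position? The existing deterministic theory assumes a lower bound on the angle between $V$ and its translates. We prove that, for every $V$, this angle vanishes at no more than $I(I-1)$ nonzero shifts, and never to an order higher than $2I-1$. Both numbers are optimal. On a small enough domain, a spike can therefore always be located with error $O(\epsilon^{1/(2I-1)})$ at noise level $\epsilon$. We also bound the conditioning of clusters of spikes, and show that the worst-case distance needed to tell two spikes from one is of order $\epsilon^{1/(4I-2)}$.

## 1 Introduction

Consider a microscope whose impulse response is close to a nominal filter $g$, in one dimension for simplicity. To account for a slight asymmetry, one may look for the true response in $\mathrm{span}(g,g')$. A displacement by $s$ can then be compensated by a change of filter, up to an error $O(s^3)$. To account for an uncertain width, one may use $\mathrm{span}(g,g'')$ instead. A single molecule is then easy to locate, but two molecules at distance $s$ can look like one, up to an error $O(s^6)$. In practice the subspace is learned from calibration data and has no known structure. It is natural to ask how much worse it can be.

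We work under the following two assumptions. Write $\tau_xh=h(\cdot-x)$.

**Assumption 1.1 (The filters).** The filters belong to a known subspace $V\subset L^2(\mathbb R^D)$ of finite dimension $I\ge1$.

**Assumption 1.2 (The observation).** We observe $y=\sum_{n=1}^N\tau_{x_n}h_n+b$ in $L^2(\mathbb R^D)$, where $x_n\in\mathbb R^D$ and $h_n\in V$ are unknown and $b$ is a perturbation.

For band-limited functions, this is equivalent to Shannon sampling. The possible responses of a spike at $x$ form the space $\mathcal R(x)=\tau_xV$. The localization guarantees of Debarnot and Weiss [1] on a domain $\mathcal D$ rest on their Assumption 2.2:
$$\|\Pi_{\mathcal R(x)}\Pi_{\mathcal R(x')}\|\le 1-\phi(|x-x'|)\qquad\text{for all }x,x'\in\mathcal D. \tag{H}$$
Here $\Pi$ denotes orthogonal projection, and $\phi$ is nondecreasing and positive on $(0,\infty)$. They compute the left-hand side for a single sinc filter and evaluate it numerically for three families with $I=3$. This leaves three questions about a general $V$.

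a) For how many shifts $t$ can $V$ meet $\tau_tV$ nontrivially, so that (H) fails?

b) When (H) holds, how flat can the best function $\phi$ be at the origin?

c) What remains true when the spikes are not isolated?

### 1.1 Our contribution

The following bounds hold for every $V$, with no smoothness, decay or genericity assumption.

- There are at most $I(I-1)$ nonzero ambiguous shifts. This follows from a Vandermonde-type bound on the Gram determinant of any number of translates of $V$ (Theorem 3.1).
- On small domains, (H) holds automatically with $\phi(r)=cr^{4I-2}$. The optimal worst-case localization error is $\epsilon^{1/(2I-1)}$, and the correlation estimator of [1] attains it (Theorem 3.2 and Corollary 3.3).
- For $N$ spikes at mutual distances of order $s$, the smallest singular value is at least $cs^{(N-1)(2I-1)}$. The exponent is optimal if $I\le2$ or $N\le3$. The exponent $NI-1$ suggested by confluent Vandermonde matrices fails as soon as $I\ge2$ and $N\ge3$ (Theorem 3.5).
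- Two positive spikes at distance $s$ with a common filter stay at distance at least $cs^{4I-2}$ from the response of any nearby single spike. This is optimal (Theorem 3.6).

There are three limitations. The constants come from compactness and depend on $V$. Some dependence is unavoidable, as $V=\mathrm{span}(g,\tau_ag)$ with small $a$ shows. We do not treat finitely many pixels. Finally, for $I\ge3$ and $N\ge4$, we determine the worst cluster exponent only up to a factor of two.

### 1.2 Related works

**Identifiability in blind deconvolution.** Nearly optimal or optimal sample counts are known for generic subspaces in the discrete setting [2, 3]. Genericity removes the shift ambiguity, which is our subject. Off-the-grid guarantees such as [4, 5] use random subspaces and separated spikes.

**Clusters with a known filter.** For Fourier data and $I=1$, the cluster exponent is $N-1$ [6, 7], and the Gram determinant is comparable to a squared Vandermonde product [8]. The limit for telling two spikes from one is $\epsilon^{1/2}$ [9]. Batenkov and Diab [10] obtain the exponent $2N-1$ for Dirac masses and their first derivatives, which corresponds to the particular space $\mathrm{span}(g,g')$. These works track the dependence on the bandwidth, which we do not.

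**Shifts of one function in a subspace.** Guan, Okoudjou and Ren [11] show that a space of dimension $m\ge2$ contains at most $m^2-1$ time-frequency shifts of a *fixed* function. They also prove stability with Hölder exponent $1/m^2$. In the blind problem the function ranges over all of $V$ and may depend on the shift, so such results do not bound the number of ambiguities.

**The tools.** Replacing a subspace by its leading terms is a standard device in commutative algebra and in linear additive combinatorics [12]. We use it as in the proof of Borel's fixed point theorem. Lemma 4.3 is a form of the classical zero count in Birkhoff interpolation [13, 14], a theory that García-Marco and Koiran [15] applied to sums of shifted powers. Our examples with two and three spikes are Padé approximants. The new steps are the quantitative passage from an arbitrary $V$ to exponential polynomials (Lemma 4.2), the comparison of Gram determinants, and the elimination of lower-order terms (Lemma 4.4).

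## 2 Preliminaries

The proofs are collected in Section 4.

### 2.1 Notation

We allow complex filters. Real spaces are covered by complexification, and all our examples are real. The norm of $L^2(\mathbb R^D)$ is $\|\cdot\|$, the Fourier transform is unitary, and $e_1,\dots,e_I$ is an orthonormal basis of $V$. The letters $c,C$ denote positive constants that may change from line to line.

The smallest principal angle $\theta(t)$ between $V$ and $\tau_tV$ is given by
$$\sin\theta(t)=\min_{h\in V,\ \|h\|=1}\mathrm{dist}(h,\tau_tV).$$
It is even and continuous in $t$, and the left-hand side of (H) equals $\cos\theta(x-x')$. The set of *ambiguous shifts* is
$$\mathcal T=\{t\in\mathbb R^D:\ V\cap\tau_tV\ne\{0\}\}.$$
It contains $0$. For $X=(x_1,\dots,x_N)$, define
$$E(X):V^N\to L^2(\mathbb R^D),\qquad (h_n)\mapsto\sum_n\tau_{x_n}h_n .$$
Let $\sigma_{\min}(X)$ be the smallest of its $NI$ singular values, and let $\mathrm{Vol}(X)=\det(E(X)^*E(X))^{1/2}$ be their product.

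### 2.2 Some intuition

Fix a nonzero real band-limited function $g$. For a finite set $\mathcal I$ of nonnegative integers, let
$$V_{\mathcal I}=\mathrm{span}(\partial_1^dg:\ d\in\mathcal I).$$
For $D=1$, the two effects described in the introduction are the identities
$$\tau_s\big(g+\tfrac s2g'\big)=g-\tfrac s2g'+O(s^3), \tag{1}$$
$$\tfrac12(\tau_s+\tau_{-s})\big(g-\tfrac{s^2}{12}g''\big)=g+\tfrac{5s^2}{12}g''+O(s^6). \tag{2}$$
These are the trapezoidal rule and Numerov's formula. An accurate finite difference scheme thus gives a badly conditioned blind problem. Exact ambiguities appear for a different reason: if $V=\mathrm{span}(\tau_{a_1}g,\dots,\tau_{a_I}g)$, every difference $a_i-a_j$ is ambiguous.

A general $V$ may mix both effects, involve derivatives of arbitrarily high order, or contain rough functions. The point of our results is that its dimension alone limits the damage.

### 2.3 The case of product-convolution operators

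The space-varying operators of [1] have the form $A\mu=\sum_{j,k}\gamma_{j,k}\,e_j\star(f_k\mu)$. They satisfy $A\delta_x\in\tau_xV$ with $V=\mathrm{span}(e_j)$. Since Assumption 1.2 gives each spike its own filter, our bounds on $\theta$, $\mathrm{Vol}$ and $\sigma_{\min}$ apply to them, whatever the number of multipliers $f_k$.

## 3 Main results

### 3.1 The ambiguous shifts

In terms of volume, an unknown filter in $V$ is never worse than replacing each spike by a fixed pattern of $I$ spikes.

**Theorem 3.1 (A Vandermonde bound).** *There are points $a_1,\dots,a_I\in\mathbb R^D$, not necessarily distinct and depending only on $V$, with the following property. For every $N$ and $R$ there is $c>0$ such that*
$$\mathrm{Vol}(X)\ge c\prod_{m<n}\ \prod_{i,j=1}^I|x_n+a_i-x_m-a_j|\qquad\text{whenever }\max_n|x_n|\le R. \tag{3}$$
*In particular, $\mathcal T\subset\{a_i-a_j\}$ has at most $I(I-1)$ nonzero elements.*

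*Conversely, for any $a_1,\dots,a_I$, some band-limited space of dimension $I$ satisfies $\mathcal T=\{a_i-a_j\}$. If $D=1$, it also satisfies the reverse of (3) with another constant.*

Consider a domain whose diameter is smaller than every nonzero $|a_i-a_j|$. By (3), any finite family of distinct spaces $\mathcal R(x)$ over this domain is in direct sum. Noiseless data therefore determine the number of spikes, their positions and their individual filters, with no separation condition.

### 3.2 Estimating the location of one spike

**Theorem 3.2 (The worst possible angle).** *There is $c>0$ such that*
$$\sin\theta(t)\ge c\,\min\big(1,\mathrm{dist}(t,\mathcal T)\big)^{2I-1}\qquad\text{for all }t\in\mathbb R^D.$$
*For $V=V_{\{0,1,\dots,I-1\}}$, we have $\sin\theta(s,0,\dots,0)\asymp|s|^{2I-1}$ as $s\to0$.*

**Corollary 3.3 (Stability of the location).** *Suppose that $\mathcal D-\mathcal D$ stays at a positive distance from $\mathcal T\setminus\{0\}$, as every domain of small enough diameter does. Then (H) holds with $\phi(r)=c\min(1,r)^{4I-2}$.*

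*Let $y=\tau_{\bar x}\bar h+b$ with $\bar x\in\mathcal D$, $\bar h\in V\setminus\{0\}$ and $\|b\|\le\epsilon\|\bar h\|$. For $\epsilon$ small enough, every maximizer $\hat x$ of $\|\Pi_{\mathcal R(x)}y\|$ over $\mathcal D$ satisfies*
$$|\hat x-\bar x|\le C\epsilon^{1/(2I-1)}.$$
*If $V=V_{\{0,\dots,I-1\}}$ and $\mathcal D$ has nonempty interior, every estimator has worst-case error at least $c\,\epsilon^{1/(2I-1)}$.*

For compact $\mathcal D$, the condition on $\mathcal D-\mathcal D$ is also necessary for (H). Inserting this $\phi$ in [1, Theorem 3.3] would give the slower rate $\epsilon^{1/(4I-2)}$.

The next statement describes the exponents between the best and the worst case.

**Proposition 3.4 (The possible exponents).** *Let $V$ be band-limited.*

*(i) If $\partial_vh\notin V$ for all nonzero $h\in V$ and $v\in\mathbb R^D$, then $\sin\theta(t)\asymp|t|$ near $0$. Otherwise $\sin\theta(sv)=O(|s|^3)$ for some $v\ne0$.*

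*(ii) If $D=1$, then $\sin\theta(t)\asymp|t|^k$ near $0$ for an odd integer $k\le2I-1$. Every such $k$ occurs.*

### 3.3 The case of clusters

Call $X$ an *$(s,\eta)$-cluster* if $\eta s\le|x_n-x_m|\le s$ for all $m\ne n$.

**Theorem 3.5 (Conditioning of a cluster).** *For every $N\ge2$ and $\eta>0$, there are $c,s_0>0$ such that every $(s,\eta)$-cluster with $s\le s_0$ satisfies*
$$\sigma_{\min}(X)\ge c\,s^{(N-1)(2I-1)}.$$
*Let $\kappa(I,N)$ be the infimum of the exponents for which such a bound holds for all $\eta$ and all $V$ of dimension $I$. Then*
$$\kappa(I,N)=(N-1)(2I-1)\quad\text{if }I\le2\text{ or }N\le3,$$
*and $\kappa(I,N)\ge NI+N-3$ for all $I\ge2$.*

For example, $\mathrm{span}(g,g')$ has exponent $2N-1$, while $\mathrm{span}(g,g'')$ has exponent $3N-3$ for $N\ge3$. The latter is attained when the spikes sit at the rescaled zeros of the Gegenbauer polynomial $C_N^{(-7/6)}$.

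The method of [1] estimates the operator from isolated spikes only. Our last result says when a pair can be mistaken for one of them.

**Theorem 3.6 (One spike or two).** *Fix $w_-\in(0,\frac12]$. There are $c,r>0$ such that*
$$\big\|w\,\tau_{x_1}h+(1-w)\,\tau_{x_2}h-\tau_{x_0}\tilde h\big\|\ge c\,|x_1-x_2|^{4I-2}\,\|h\|$$
*for all $h,\tilde h\in V$, all $w\in[w_-,1-w_-]$ and all $x_0,x_1,x_2$ at mutual distances at most $r$. The exponent is attained for $V=V_{\{0,2,\dots,2I-2\}}$ and $w=\frac12$.*

## 4 Proofs

### 4.1 Reduction to exponential polynomials

Let $\mathcal E$ be the ring of finite sums $\sum_ap_a(\xi)\mathrm e^{a\cdot\xi}$ on $\mathbb C^D$, with polynomial coefficients $p_a$ and *real* frequencies $a\in\mathbb R^D$. This decomposition is unique, and $\mathcal E$ has no zero divisors. Let $\|\cdot\|_*$ be the norm of $L^2([-1,1]^D)$.

Let $\mathcal E(L,R)$ be the set of entire functions $f$ satisfying
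$$\prod_{l=1}^L(\partial_d-r_{d,l})f=0,\qquad d=1,\dots,D, \tag{4}$$
for some numbers $r_{d,l}\in[-R,R]$ depending on $f$. Such an $f$ belongs to $\mathcal E$ and has its frequencies in $[-R,R]^D$. If $f_1,\dots,f_N$ range over a fixed finite-dimensional subspace of $\mathcal E$ and $x_1,\dots,x_N$ over a bounded set, the sums $\sum_n\mathrm e^{x_n\cdot\xi}f_n$ stay in a single class $\mathcal E(L,R)$.

**Lemma 4.1.** *Let $A,A'$ be seminorms on $k$-tuples of entire functions, continuous for locally uniform convergence. If $A'$ is positive on $\mathcal E(L,R)^k\setminus\{0\}$, then $A\le CA'$ on $\mathcal E(L,R)^k$.*

*Proof.* For fixed $r=(r_{d,l})$, the solution space of (4) has a basis made of products of fundamental solutions of the $D$ ordinary differential equations. This basis depends continuously on $r$, which lies in a compact set. The coordinates of $f$ in it are therefore bounded by $C\|f\|_*$.

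Extracting convergent coordinates and convergent $r$, we see that the tuples with $\sum_l\|f_l\|_*=1$ form a compact set for locally uniform convergence. On this set $A$ is bounded and $A'$ has a positive minimum. Homogeneity gives the claim. ∎

**Lemma 4.2 (Transfer).** *There is an injective linear map $\Phi:V\to\mathcal E$ such that, for every $N$ and $R$, some constant $C$ satisfies*
$$\Big\|\sum_{n=1}^N\mathrm e^{x_n\cdot\xi}\,\Phi h_n\Big\|_*\le C\,\Big\|\sum_{n=1}^N\tau_{x_n}h_n\Big\|\qquad\text{for all }h_n\in V,\ |x_n|\le R.$$

*Proof.* Choose a ball $B$ so large that $h\mapsto\hat h|_B$ is injective on $V$. Let $f\in\mathcal E$ act on $L^2(B)$ as multiplication by $f(-\mathrm i\omega)$. Then $\mathrm e^{x\cdot\xi}$ acts as $\tau_x$. Every nonzero $f$ acts injectively, since $f(-\mathrm i\omega)\neq0$ for almost every $\omega$.

Let $\varphi_1,\dots,\varphi_k$ be a maximal subfamily of $(\hat e_i|_B)$ that is linearly independent over $\mathcal E$. By maximality, for each $i$ there is a nonzero $q_i\in\mathcal E$ with $q_i\hat e_i\in\sum_l\mathcal E\varphi_l$. With $q=\prod_iq_i$, we obtain linear maps $\Phi_l:V\to\mathcal E$ such that
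$$q\hat h=\sum_l(\Phi_lh)\,\varphi_l\quad\text{on }B.$$
Their common kernel is trivial. Set $\Phi=\sum_l\mathrm e^{lv\cdot\xi}\Phi_l$, where $v\in\mathbb R^D$ is so long that the $k$ terms have disjoint sets of frequencies. Then $\Phi$ is injective.

Put $y=\sum_n\tau_{x_n}h_n$ and $F_l=\sum_n\mathrm e^{x_n\cdot\xi}\Phi_lh_n$, so that $q\hat y=\sum_lF_l\varphi_l$ on $B$. The $F_l$ lie in a fixed class $\mathcal E(L,R')$. By independence of the $\varphi_l$, Lemma 4.1 applies with $A'=\|\sum_lF_l\varphi_l\|_{L^2(B)}$ and gives
$$\Big\|\sum_l\mathrm e^{lv\cdot\xi}F_l\Big\|_*\le C\|q\hat y\|_{L^2(B)}\le C\|y\|.\qquad∎$$

### 4.2 Proof of Theorem 3.1

**A translation-invariant limit.** For $\lambda\in\mathbb R^D$, let $T_\lambda f=f(\cdot+\lambda)$. Let $\mathcal E_0\subset\mathcal E$ be a finite-dimensional space that contains $\Phi(V)$ and is invariant under all $T_\lambda$. Set
$$\Psi=\Phi e_1\wedge\dots\wedge\Phi e_I\in\textstyle\bigwedge^I\mathcal E_0 .$$
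Let $\mathcal O$ be the closure of $\{\alpha T_\lambda\Psi:\alpha\in\mathbb C,\ \lambda\in\mathbb R^D\}$. It is a closed translation-invariant cone of decomposable vectors.

We claim that $\mathcal O$ contains a common eigenvector $\Psi_\infty\neq0$ of all the $T_\lambda$. Suppose that a nonzero $\Psi'\in\mathcal O$ is an eigenvector for the translations along the first $d-1$ axes. Its translate by $\rho$ along the $d$-th axis is a finite sum $\sum\rho^l\mathrm e^{\beta\rho}\Psi_{\beta,l}$ with real $\beta$ and nonzero coefficients. Take the lexicographically largest pair $(\beta,l)$, divide by $\rho^l\mathrm e^{\beta\rho}$, and let $\rho\to+\infty$. The limit $\Psi_{\beta,l}$ lies in $\mathcal O$ and is an eigenvector for the translations along the first $d$ axes. The claim follows by induction, starting from $\Psi$.

The $I$-dimensional space represented by $\Psi_\infty$ is invariant under translations, hence under the commuting operators $\partial_1,\dots,\partial_D$. Their eigenvalues on $\mathcal E_0$ are real. Triangularizing them, we can write $\Psi_\infty=f_1\wedge\dots\wedge f_I$ and find $a_1,\dots,a_I\in\mathbb R^D$ such that
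$$(\partial_v-v\cdot a_i)W_i\subset W_{i-1}\quad\text{for all }v\in\mathbb R^D,\qquad W_i=\mathrm{span}(f_1,\dots,f_i). \tag{5}$$
These points do not depend on $N$ or $R$.

**Comparing the volumes.** Define a linear map $M_X:(\bigwedge^I\mathcal E_0)^{\otimes N}\to\bigwedge^{NI}\mathcal E$ by
$$M_X(\Psi_1\otimes\dots\otimes\Psi_N)=(\mathrm e^{x_1\cdot\xi}\Psi_1)\wedge\dots\wedge(\mathrm e^{x_N\cdot\xi}\Psi_N),$$
where $\mathrm e^{x_n\cdot\xi}$ multiplies each factor of $\Psi_n$. Give the target the norm induced by $\|\cdot\|_*$. Let $\mathcal Z$ be the set of tensors $Z$ for which some constant $C_Z$ satisfies $\|M_XZ\|\le C_Z\mathrm{Vol}(X)$ whenever $\max_n|x_n|\le R$. It is a linear subspace of a finite-dimensional space, so it is closed.

Lemma 4.2 is an inequality between two Gram matrices. Taking determinants shows that $\Psi^{\otimes N}\in\mathcal Z$. For fixed $\lambda$, Lemma 4.1 gives $\|T_\lambda F\|_*\le C\|F\|_*$ on $\sum_n\mathrm e^{x_n\cdot\xi}\mathcal E_0$, uniformly in $X$. Since $T_\lambda(\mathrm e^{x\cdot\xi}f)=\mathrm e^{x\cdot\lambda}\mathrm e^{x\cdot\xi}T_\lambda f$, we get $(T_\lambda\Psi)^{\otimes N}\in\mathcal Z$. By closedness, $\Psi_\infty^{\otimes N}\in\mathcal Z$.

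It therefore suffices to prove (3) for the volume spanned by the functions $\mathrm e^{x_n\cdot\xi}f_i$.

**Bounding the limit volume.** Order these functions lexicographically in $(n,i)$ and put $z_{n,i}=x_n+a_i$. Fix $(n,i)$. For $m<n$ and $j\le I$, choose a unit vector $v_{m,j}$ with $v_{m,j}\cdot(z_{n,i}-z_{m,j})=|z_{n,i}-z_{m,j}|$, and set
$$\mathcal L=\prod_{m<n}\prod_{j}\big(\partial_{v_{m,j}}-v_{m,j}\cdot z_{m,j}\big),\qquad \pi_{n,i}=\prod_{m<n}\prod_j|z_{n,i}-z_{m,j}|.$$
By (5), the factor indexed by $(m,j)$ maps $\mathrm e^{x_m\cdot\xi}W_j$ into $\mathrm e^{x_m\cdot\xi}W_{j-1}$. The factors commute, so $\mathcal L$ annihilates $\mathrm e^{x_m\cdot\xi}W_I$ for every $m<n$.

Let $F$ be $\mathrm e^{x_n\cdot\xi}f_i$ plus any combination of its predecessors. By (5) again, $\mathcal LF\in\mathrm e^{x_n\cdot\xi}(\pi_{n,i}f_i+W_{i-1})$. The order and the coefficients of $\mathcal L$ are bounded, so Lemma 4.1 yields
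$$C\|F\|_*\ge\|\mathcal LF\|_*\ge c\,\pi_{n,i}.$$
By Gram–Schmidt, the volume is at least $c\prod_{n,i}\pi_{n,i}$. This is (3). The inclusion for $\mathcal T$ is the case $X=(0,t)$.

**The converse.** Let $m_a$ be the multiplicity of $a$ among $a_1,\dots,a_I$, and take $V=\mathrm{span}(\tau_a\partial_1^dg:\ d<m_a)$. The functions $\tau_z\partial_1^dg$ are linearly independent, as their Fourier transforms show. Hence $\mathcal T=\{a_i-a_j\}$.

Let $D=1$. If the product in (3) vanishes, so does $\mathrm{Vol}(X)$. Otherwise, express the functions $\tau_{x_n+a}g^{(d)}$ through the Newton divided differences of $z\mapsto\tau_zg$ at the $NI$ points $x_n+a_i$. The change of basis is triangular, and its determinant is, in modulus, a constant times that product. The divided differences are bounded in $L^2$, so Hadamard's inequality gives the reverse of (3). ∎

### 4.3 Proof of the lower bounds in Theorems 3.2, 3.5 and 3.6

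We begin with the zero count from Birkhoff interpolation, in the form we need.

**Lemma 4.3.** *Let $u_1<\dots<u_N$ be real, and let $G(z)=\sum_{n,d}\beta_{n,d}z^d\mathrm e^{u_nz}$ be a finite sum in which some $\beta_{n,0}$ is nonzero. Give a nonzero term the weight $2$ if $d\ge1$ and $1<n<N$, and the weight $1$ otherwise. If $K$ is the total weight, then $G$ vanishes at $0$ to order at most $K-1$.*

*Proof.* Taking real or imaginary parts, we may assume that the $\beta_{n,d}$ are real. Suppose that $G(z)=O(z^k)$ with $k\ge1$. This means that $\sum\beta_{n,d}\,p^{(d)}(u_n)=0$ for every polynomial $p$ of degree less than $k$. Hence, for $1\le j\le k$, the spline
$$S_j(x)=\sum_n\sum_{d<j}(-1)^d\beta_{n,d}\frac{(x-u_n)_+^{\,j-1-d}}{(j-1-d)!}$$
is supported in $[u_1,u_N]$. With $S_0=0$, its distributional derivative is the measure
$$S_j'=S_{j-1}+(-1)^{j-1}\sum_n\beta_{n,j-1}\delta_{u_n}.$$
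In particular $S_1\neq0$, and then $S_j\ne0$ for all $j\le k$.

For a real measure $\nu$, let $\ell(\nu)$ be the largest number of ordered disjoint intervals, possibly single points, whose masses are nonzero and alternate in sign. We have $\ell(S_j')\ge\ell(S_j)+1$. Indeed, take points of continuity at which $S_j$ alternates in sign, and add one point on each side of its support. The successive increments of $S_j$ then alternate.

Removing an atom lowers $\ell$ by at most $2$, since we can discard the interval containing it and one neighbor. For a measure supported in $[u_1,u_N]$, removing an atom at $u_1$ or $u_N$ lowers $\ell$ by at most $1$. If $K_d$ is the total weight of the terms of degree $d$, we obtain
$$\ell(S_j)+1\le\ell(S_{j-1})+K_{j-1}\qquad(2\le j\le k).$$
We also have $\ell(S_1)+1\le K_0$, because $S_1'$ consists of $K_0$ atoms. Summing gives $1+k\le\ell(S_k)+k\le K$. ∎

**Collapsing sequences.** We now work along a sequence whose index is omitted. Fix $N\ge2$ and $J\ge1$. A *collapsing sequence* consists of scales $s\to0^+$, nodes $u_n\to u_n^*$ in $\mathbb R^D$ and complex weights $w_{j,n}\to w_{j,n}^*$, such that the measures
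$$\mu_j^*=\sum_{n=1}^Nw_{j,n}^*\delta_{u_n^*},\qquad j=1,\dots,J,$$
are linearly independent. The limit nodes need not be distinct. We put $m_j(z)=\sum_nw_{j,n}\mathrm e^{u_n\cdot z}$ and denote its limit by $m_j^*$.

The next lemma passes from monomials to arbitrary spaces of polynomials. Its exponent does not depend on their degrees.

**Lemma 4.4.** *Consider a collapsing sequence with $D=1$. Let $P_1,\dots,P_J$ be fixed finite-dimensional spaces of polynomials, not all zero. Assume one of the following.*

*(a) All the $P_j$ equal one space $P$. Set $\kappa=(N-1)(2\dim P-1)$.*

*(b) $N=J=2$ and $\mu_j^*=\delta_{u_j^*}$. Set $\kappa=\dim P_1+\dim P_2-1$.*

*Given sequences $p_j\in P_j$, let $F(\xi)=\sum_jp_j(\xi)m_j(s\xi)$. Then, along a subsequence,*
$$\max_j\|p_j\|_\infty\le Cs^{-\kappa}\|F\|_\infty,$$
*where $\|\cdot\|_\infty$ is the supremum over the unit disc.*

*Proof.* We use induction on $\sum_j\dim P_j$ and assume $s\le1$. Each $P_j$ has a basis of monic polynomials $p_{j,d}$ of distinct degrees $d\in\mathcal I_j$. Write $p_j=\sum_d\alpha_{j,d}p_{j,d}$ and set
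$$M=\max_{j,d}|\alpha_{j,d}|s^{-d}.$$
There is nothing to prove if $M=0$ along a subsequence. Otherwise we may assume that $\alpha_{j,d}s^{-d}/M\to\beta_{j,d}$, where the limits are not all zero. Then, locally uniformly,
$$\frac{F(z/s)}{M}\longrightarrow G(z)=\sum_{j,d}\beta_{j,d}\,z^dm_j^*(z).$$

Let $d_0$ be the smallest $d$ such that some $\beta_{j,d}\ne0$, and let $l_j$ be the number of elements of $\mathcal I_j$ that are at least $d_0$. Write $z^{-d_0}G(z)=\sum_uQ_u(z)\mathrm e^{uz}$, summing over the distinct limit nodes. By independence,
$$\sum_uQ_u(0)\delta_u=\sum_j\beta_{j,d_0}\mu_j^*\ne0.$$
So Lemma 4.3 applies, and $G$ vanishes at $0$ to an exact order $k\le d_0+\gamma$, where $\gamma$ is as follows.

- In case (a), all the $l_j$ equal some $l\ge1$. Each $Q_u$ has at most $l-1$ nonconstant terms. An extreme node has weight at most $l$, and an interior node at most $2l-1$. We take $\gamma=2l+(N-2)(2l-1)-1=(N-1)(2l-1)$.
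- In case (b), there is no interior node. We take $\gamma=l_1+l_2-1$.

Let $F_k$ be the coefficient of $\xi^k$ in $F$. Then $F_ks^{-k}/M$ has a nonzero limit, while $|F_k|\le\|F\|_\infty$ by Cauchy's estimate. Therefore
$$|\alpha_{j,d}|\le Ms^{d_0}\le Cs^{-\gamma}\|F\|_\infty\qquad\text{for all }j\text{ and all }d\ge d_0. \tag{6}$$

If no degree below $d_0$ occurs in the $\mathcal I_j$, then $\gamma=\kappa$ and we are done. Otherwise, delete from $F$ the terms with $d\ge d_0$. By (6), the remainder $\tilde F$ satisfies $\|\tilde F\|_\infty\le Cs^{-\gamma}\|F\|_\infty$. It is built on the smaller spaces $\{p\in P_j:\deg p<d_0\}$, which fall under the same case. Their exponent $\tilde\kappa$ satisfies $\gamma+\tilde\kappa=\kappa-(N-1)$. The induction hypothesis bounds the remaining coefficients by $Cs^{-\tilde\kappa-\gamma}\|F\|_\infty\le Cs^{-\kappa}\|F\|_\infty$. ∎

**Proposition 4.5.** *Consider a collapsing sequence in $\mathbb R^D$ and sequences $h_j\in V$. Define $y$ in one of two ways.*

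*(a) $y=\sum_{j,n}w_{j,n}\,\tau_{su_n}h_j$.*

*(b) $N=J=2$, $(w_{j,n})$ is the identity matrix, and $y=\tau_{su_1}h_1+\tau_{t_0+su_2}h_2$ for a fixed $t_0$.*

*Then $\max_j\|h_j\|\le Cs^{-(N-1)(2I-1)}\|y\|$ along a subsequence.*

*Proof.* Let $f_j=\Phi h_j$, except that $f_2=\mathrm e^{t_0\cdot\xi}\Phi h_2$ in case (b). Write $f_j=\sum_{a\in\Lambda}p_{j,a}\mathrm e^{a\cdot\xi}$, where $\Lambda$ is a fixed finite set and the polynomial $p_{j,a}$ depends linearly on $h_j$. Set
$$F_a(\xi)=\sum_jp_{j,a}(\xi)m_j(s\xi).$$
Lemma 4.2 gives $\|\sum_a\mathrm e^{a\cdot\xi}F_a\|_*\le C\|y\|$.

Choose $R>0$ such that the cubes $a+[-R,R]^D$, $a\in\Lambda$, are disjoint. For a fixed $L$, all the $F_a$ eventually lie in $\mathcal E(L,R)$. On this class, $\sum_a\mathrm e^{a\cdot\xi}F_a$ vanishes only if every $F_a$ does. By Lemma 4.1,
$$\sup_{\xi\in\mathbb C^D,\ |\xi|\le2}|F_a(\xi)|\le C\|y\|.$$

Choose a real unit vector $v$ such that $u\mapsto u\cdot v$ is injective on the set of limit nodes. For a fixed $\xi_0$ in the real unit ball,
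$$F_a(\xi_0+\zeta v)=\sum_jp_{j,a}(\xi_0+\zeta v)\sum_n\big(w_{j,n}\mathrm e^{su_n\cdot\xi_0}\big)\,\mathrm e^{(u_n\cdot v)s\zeta}.$$
The nodes $u_n\cdot v$ and the weights in parentheses form a collapsing sequence on the line. The polynomials $\zeta\mapsto p_{j,a}(\xi_0+\zeta v)$ lie in fixed spaces of dimension at most $I$, which coincide in case (a). Lemma 4.4 gives, along a subsequence,
$$|p_{j,a}(\xi_0)|\le Cs^{-(N-1)(2I-1)}\|y\|.$$
This is trivial if all those spaces are zero. Since $\Phi$ is injective, finitely many of the linear forms $h_j\mapsto p_{j,a}(\xi_0)$ separate the points of $V$. Finitely many extractions thus prove the claim. ∎

We deduce the three lower bounds by contradiction. In each case, a failure of the bound produces a sequence with $s\to0$ and
$$\|y\|=o\big(s^{(N-1)(2I-1)}\max_j\|h_j\|\big),\qquad \max_j\|h_j\|>0.$$
After extraction, the nodes and weights converge. It remains to check that the sequence is collapsing, which contradicts Proposition 4.5.

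**Theorem 3.2.** Near $t_0\in\mathcal T$, write $t=t_0+su_2$ with $|u_2|=1$, and use case (b) with $u_1=0$. This gives $\sin\theta(t)\ge c|t-t_0|^{2I-1}$ in a neighborhood of $t_0$. The set $\mathcal T$ is finite by Theorem 3.1. Off $\mathcal T$, the function $\theta$ is continuous and positive. It tends to $\pi/2$ at infinity, since $\langle e_i,\tau_te_j\rangle\to0$. The global bound follows.

**Theorem 3.5.** Translate so that $x_1=0$, and put $u_n=x_n/s$. Use case (a) with $J=N$ and identity weights. The limit nodes are $\eta$-separated, so their Dirac masses are independent.

**Theorem 3.6.** Translate so that $x_0=0$, and put $s=\max(|x_1|,|x_2|)\ge\frac12|x_1-x_2|$. Use case (a) with $N=3$, $J=2$, the nodes $x_1/s,\ x_2/s,\ 0$ and the filters $h,-\tilde h$. The limit measures are $w^*\delta_{u_1^*}+(1-w^*)\delta_{u_2^*}$ and $\delta_0$. They are independent, because the first has positive mass on the unit sphere. ∎

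### 4.4 Proof of the optimality statements

Let $0\in\mathcal I$, and let $u_1,\dots,u_N$ be distinct reals. Suppose that
$$G(z)=\sum_nQ_n(z)\mathrm e^{u_nz}=O(z^k), \tag{7}$$
where the real polynomials $Q_n$ have their exponents in $\mathcal I$ and some $Q_n(0)\ne0$. Take $x_n=(su_n,0,\dots,0)$ and $h_n=Q_n(-s\partial_1)g\in V_{\mathcal I}$. The Fourier transform of $\sum_n\tau_{x_n}h_n$ is $G(-\mathrm is\omega_1)\hat g(\omega)$. Its norm is $O(s^k)$, while $h_n\to Q_n(0)g$. Hence $\kappa(|\mathcal I|,N)\ge k$, and it remains to construct relations (7).

**One filter.** For $I=1$, take $G=(\mathrm e^z-1)^{N-1}$.

**Two spikes.** By counting equations, there are polynomials $P,Q$ of degree less than $I$, not both zero, with $P\mathrm e^z-Q=O(z^{2I-1})$. Let $z^j$ be the highest power of $z$ dividing both. Lemma 4.3, applied to the quotient, gives $2I-1-j\le2(I-j)-1$. Thus $j=0$ and $P(0)=Q(0)\ne0$. This completes Theorem 3.2 and the case $N=2$ of Theorem 3.5.

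**Three spikes.** Likewise, there are even polynomials $P,Q$ of degree at most $2I-2$, not both zero, with $P\cosh z-Q=O(z^{4I-2})$. If $z^{2j}$ is the highest power dividing both, Lemma 4.3 gives $4I-2-2j\le4(I-j)-2$. Again $j=0$ and $P(0)=Q(0)\neq0$. The nodes $\pm1$ carry the same polynomial $P/2$. This completes Theorem 3.6 and the case $N=3$ of Theorem 3.5.

**Two filters and $N\ge3$ spikes.** Let $\chi$ be the orthogonal polynomial of degree $N-1$ for the weight $(1-x^2)^{-2/3}$ on $(-1,1)$. It has $N-1$ simple zeros in this interval and satisfies Gegenbauer's equation [16, §3.3 and §4.7]:
$$3(x^2-1)\chi''+2x\chi'=(N-1)(3N-4)\chi .$$
Define
$$H=\frac{3(x^2-1)\chi'-4x\chi}{N(3N-7)}. \tag{8}$$
The equation gives $H'=\chi$. At a zero of $\chi$, formula (8) shows that $H$ and $H''$ have opposite signs. All local maxima of $H$ are thus positive and all local minima are negative. So $H$ has $N$ simple real zeros $u_1,\dots,u_N$.

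The coefficient of $(x-u_n)^{-2}$ in the Laurent expansion of $(x^2-1)/H^3$ at $u_n$ is
$$\frac{4u_nH'(u_n)-3(u_n^2-1)H''(u_n)}{2H'(u_n)^4},$$
which vanishes by (8). Therefore
$$\frac{x^2-1}{H(x)^3}=\sum_n\Big(\frac{\alpha_n}{x-u_n}+\frac{2\beta_n}{(x-u_n)^3}\Big)$$
for some real $\alpha_n,\beta_n$. Put $G(z)=\sum_n(\alpha_n+\beta_nz^2)\mathrm e^{u_nz}$. At infinity, the right-hand side expands as $\sum_{j\ge0}G^{(j)}(0)x^{-j-1}$, while the left-hand side is $O(x^{2-3N})$. Hence $G(z)=O(z^{3N-3})$.

Some $\alpha_n$ is nonzero. Otherwise the nonzero sum $\sum_n\beta_n\mathrm e^{u_nz}$ would vanish to order at least $3N-5\ge N$, contrary to Lemma 4.3. This is (7) with $\mathcal I=\{0,2\}$, and it proves $\kappa(2,N)=3N-3$.

**More filters.** Start from a relation (7) of order $k$. Since the Vandermonde matrix of the nodes is invertible, adding a suitable sum $z^k\sum_n\gamma_n\mathrm e^{u_nz}$ raises the order to at least $k+N$. This adds one element to $\mathcal I$. Applying the step $I-2$ times to the previous example gives the order $3N-3+(I-2)N=NI+N-3$. For $N=2$, this value is $2I-1$, which was obtained above. Theorem 3.5 is proved. ∎

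### 4.5 Proof of Corollary 3.3

On $\mathcal D-\mathcal D$, Theorem 3.2 gives $\sin\theta(t)\ge c\min(1,|t|)^{2I-1}$. Then (H) follows from $1-\cos\theta\ge\frac12\sin^2\theta$.

A maximizer $\hat x$ minimizes $\mathrm{dist}(y,\mathcal R(x))$, so $\mathrm{dist}(y,\mathcal R(\hat x))\le\|b\|$. Hence $\mathrm{dist}(\tau_{\bar x}\bar h,\mathcal R(\hat x))\le2\|b\|$ and $\sin\theta(\hat x-\bar x)\le2\epsilon$. This gives the upper bound.

For the lower bound, let $x$ be interior to $\mathcal D$ and let $t=(c\,\epsilon^{1/(2I-1)},0,\dots,0)$ with $c$ small. By Theorem 3.2, there are $h,\tilde h\in V$ with $\|h\|=1$ and $\|\tau_xh-\tau_{x+t}\tilde h\|\le\epsilon$. The data $y=\tau_{x+t}\tilde h$ are compatible with both positions $x$ and $x+t$. Any estimator misses one of them by at least $|t|/2$. ∎

### 4.6 Proof of Proposition 3.4

(i) Taylor's formula gives
$$\sin\theta(t)=\min_{h\in V,\ \|h\|=1}\mathrm{dist}(t\cdot\nabla h,V)+O(|t|^2).$$
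The first assertion follows by compactness. If instead $h$ and $\partial_vh$ both lie in $V$, apply (1) to $h$ in the direction $v$.

(ii) We have $\sigma_{\min}(t/2,-t/2)^2=1-\cos\theta(t)\asymp\sin^2\theta(t)$. The corresponding Gram matrix is Hermitian and analytic in $t$. By Rellich's theorem [17, Ch. II, §6], it has analytic eigenvalues and analytic orthonormal eigenvectors. One of these branches is the smallest for all small $t>0$. It provides analytic maps $f_1,f_2$ into $V$, with $\|f_1\|^2+\|f_2\|^2=1$, such that
$$\rho(t)=\tau_{t/2}f_1(t)-\tau_{-t/2}f_2(t)$$
has norm $\sigma_{\min}(t/2,-t/2)$ for small $t\ge0$.

Let $k$ be the order of vanishing of the analytic map $\rho$ at $0$. Then $\sin\theta(t)\asymp|t|^k$, and $1\le k\le2I-1$ by Theorem 3.2. Also $f_1(0)=f_2(0)\neq0$. If $k$ were even, then
$$\rho(t)-\rho(-t)=\tau_{t/2}\big(f_1(t)+f_2(-t)\big)-\tau_{-t/2}\big(f_2(t)+f_1(-t)\big)$$
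would be $O(t^{k+1})$. Both filters tend to $2f_1(0)\ne0$, so this would contradict $\sigma_{\min}\asymp t^k$. Hence $k$ is odd.

To obtain $k=2j-1$ with $j\le I$, add to $V_{\{0,\dots,j-1\}}$ a family of $I-j$ band-limited filters whose spectra are disjoint from each other and from that of $g$. The angle $\theta(t)$ is then the minimum of the angles of the summands. Their exponents are $2j-1$ and $1$. ∎
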